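# Lower Semicontinuity and Lipschitz Stability for Variational Inequalities over Nonpolyhedral Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev and Rockafellar proved that a linear variational inequality over a polyhedral convex set is strongly regular as soon as its solution map is lower semicontinuous, and they asked about the nonlinear case. We treat continuously differentiable maps over an arbitrary closed convex set in $\mathbb R^n$. The Aubin property is shown to be equivalent to lower semicontinuity with respect to the canonical perturbations and one further scalar parameter, which multiplies a generically chosen matrix of rank one. Over $C^2$-cone reducible sets, a theorem of Ma and Sun then yields strong regularity. The further parameter cannot be omitted in general. It can be omitted for linear problems with a symmetric matrix at the vertex of an arbitrary closed convex cone, where lower semicontinuity is equivalent to strong regularity and to a single definiteness condition. An application is made to the Karush-Kuhn-Tucker conditions of conic programming.

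## 1. Introduction

Let $C\subset\mathbb R^n$ be any nonempty closed convex set, with normal cone map $N_C$, and let $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$. We consider the variational inequality

$$z+f(w,x)+N_C(x)\ni0 \tag{1}$$

with parameter $p=(z,w)$ and solution set $S(p)$. A solution $x_0\in S(p_0)$, $p_0=(z_0,w_0)$, is fixed. The standing assumptions are those of Dontchev and Rockafellar [5]:

**(A)** *near $(w_0,x_0)$ the Jacobian $\nabla_xf(w,x)$ exists and is continuous in $(w,x)$;*

**(B)** *near $(w_0,x_0)$ the map $f$ is Lipschitz continuous in $w$, with a constant independent of $x$.*

Put $A=\nabla_xf(w_0,x_0)$ and $q_0=z_0+f(w_0,x_0)-Ax_0$, and let $L(q)$ be the solution set of

$$q+Ax+N_C(x)\ni0. \tag{2}$$

Following Robinson [14], (1) is called *strongly regular* at $(p_0,x_0)$ if $L$ is locally single-valued and Lipschitz continuous around $(q_0,x_0)$. Two weaker properties will be compared with this one. We write $\mathbb B_r(x)$ for closed balls and $\mathbb B$ for the closed unit ball.

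**Definition 1.** *Let $\Gamma$ be a set-valued map with $x_0\in\Gamma(p_0)$.*

(a) *$\Gamma$ is* lower semicontinuous at *a point $(p,x)$ of its graph if $\operatorname{dist}(x,\Gamma(p'))\to0$ as $p'\to p$. It is* lower semicontinuous around *$(p_0,x_0)$ if this holds at all points of the graph near $(p_0,x_0)$.*

(b) *$\Gamma$ has the* Aubin property *at $(p_0,x_0)$ if there is $\mu$ such that $\operatorname{dist}(x,\Gamma(p'))\le\mu\|p'-p\|$ for all $(p,x)$ in the graph near $(p_0,x_0)$ and all $p'$ near $p_0$.*

For polyhedral $C$, Theorem 1 of [5] gives the implications

$$L\text{ lower semicontinuous}\ \Longrightarrow\ L\text{ has the Aubin property}\ \Longrightarrow\ \text{strong regularity}. \tag{3}$$

The second implication has since been carried far. It was proved at local minimizers in second-order cone and semidefinite programming by Chen, Chen, Sun and Zhu [3] and by Chen, Chen, Sun and Zhang [2]. Ma and Sun [11] proved it for all $C^2$-cone reducible sets and showed that it fails for a certain semialgebraic set in $\mathbb R^3$. Ouyang and Milzarek [13] determined when it holds for subdifferentials of definable prox-regular functions.

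In all of this work a Lipschitz rate is part of the hypothesis. The first implication in (3) is of another kind, since it obtains a rate from a topological assumption. Outside the linear polyhedral case, the closest result known to us is that of Lee and Pham [10], who obtain a Hölder rate for semialgebraic data. Whether lower semicontinuity of $S$ suffices in the nonlinear problem was left open in [5]. Taken without any condition on the parameters, it does not (Example 1).

We show that the first implication extends to every closed convex set and every $f$ satisfying (A) and (B), at the cost of one scalar parameter. For $\xi,\eta\in\mathbb R^n$, let $S_{\xi,\eta}(z,t)$ be the solution set of

$$z+f(w_0,x)+t\langle\xi,x-x_0\rangle\,\eta+N_C(x)\ni0,\qquad t\in\mathbb R. \tag{4}$$

Theorem 1 gives the following alternative. Either $S$ has the Aubin property, or $S_{\xi,\eta}$ fails to be lower semicontinuous around $(z_0,0,x_0)$ for every $(\xi,\eta)$ outside a quadric. The same theorem characterizes the Aubin property by lower semicontinuity in $z$ alone together with a nonsingularity condition. That condition is automatic in the linear polyhedral case, so the first implication in (3) is a special case.

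Theorem 2 shows that lower semicontinuity of $S$ itself implies the Aubin property whenever $w$ can move the Jacobian $A$ in all directions. For $C^2$-cone reducible sets, these forms of lower semicontinuity are therefore equivalent to strong regularity (Theorem 3). This answers the question of [5] affirmatively for such parameterizations.

It is known from the radius theorem of Dontchev, Lewis and Rockafellar [4] that metric regularity can be destroyed by perturbations of rank one. The task here is different. The Aubin property is already absent, and a perturbation must be found that destroys even lower semicontinuity.

Section 2 contains the facts about open Lipschitz maps on which everything rests. They are applied to (1) in Section 3. In Section 4 we show that no further parameter is needed when $A$ is symmetric and (2) is considered at the vertex of a closed convex cone. There both implications in (3) hold for every cone, and the critical face condition of [5] is replaced by one inequality. Section 5 treats optimality conditions.

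## 2. Openness of Lipschitz Maps

In this section $\Omega\subset\mathbb R^n$ is open and $h:\Omega\to\mathbb R^n$ is Lipschitz continuous. We call $h$ *open* if it maps open subsets of $\Omega$ onto open sets. The adjugate of a square matrix $D$ is $\operatorname{adj}D$, so that $D\operatorname{adj}D=(\det D)I$. It is nonzero exactly when $\operatorname{rank}D\ge n-1$. For a unit vector $\eta$, the orthogonal projection onto $\eta^\perp$ is denoted by $P_\eta$.

We use Rademacher's theorem and the area and coarea formulas [6, Chapter 3]. For a Lipschitz map $g:\Omega\to\eta^\perp$ and a measurable set $E$, the coarea formula has this consequence:

$$\mathcal H^1\big(E\cap g^{-1}(y)\big)=0\ \text{ for a.e. }y\in\eta^\perp\iff\operatorname{rank}\nabla g<n-1\ \text{ a.e. on }E. \tag{5}$$

Here $\mathcal H^1$ is one-dimensional Hausdorff measure. When $n=1$, the space $\eta^\perp$ is a point of measure one.

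A point is an *essential value* of a measurable map on $E$ if each of its neighborhoods has a preimage of positive measure in $E$. The value at almost every point of $E$ is essential.

The first result converts an almost everywhere bound into a rate of openness. When the Jacobian determinant has a fixed sign, results of this type belong to the theory of Martio and Väisälä [12]. We assume neither a sign nor discreteness of the fibers.

**Proposition 1.** *Suppose that $h$ is open and that, for some $\kappa>0$,*

$$\|\operatorname{adj}\nabla h(u)\|\le\kappa\,|\det\nabla h(u)|\quad\text{for a.e. }u\in\Omega. \tag{6}$$

*Then $h(\mathbb B_r(\bar u))\supset\mathbb B_{r/\kappa}(h(\bar u))$ whenever $\mathbb B_r(\bar u)\subset\Omega$.*

**Proof.** We first show that for every unit vector $\eta$ and every ball $\mathbb B_R(a)\subset\Omega$,

$$h(u)=h(a)+s\eta\quad\text{for some }u\in\mathbb B_R(a)\text{ and some }s\ge R/\kappa. \tag{7}$$

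Let $g=P_\eta h$. Let $N$ be the set of points at which $h$ is not differentiable, or (6) fails, or $\operatorname{rank}\nabla g<n-1$. Outside $N$ the adjugate of $\nabla h$ is nonzero, so $\nabla h$ is invertible and $\|\nabla h^{-1}\|\le\kappa$.

By (5), we have $\mathcal H^1(N\cap g^{-1}(y))=0$ for almost every $y$. Since $g$ is open, the points $a$ for which $y=g(a)$ has this property are dense in $\Omega$. Assertion (7) passes to limits in $a$ by compactness, so it is enough to treat such a point. Define

$$m(r)=\max\{\langle\eta,h(u)\rangle\mid u\in\mathbb B_r(a),\ g(u)=y\},\qquad 0\le r\le R.$$

This function is nondecreasing. Because $h$ is open, the maximum is attained only on the sphere $\|u-a\|=r$.

The distance from $a$ maps $N\cap g^{-1}(y)$ onto a null set of radii. Hence for almost every $r\in(0,R)$ the derivative $m'(r)$ exists and a maximizer $u$ lies outside $N$. Fix such $r$ and $u$, and let $\kappa'>\kappa$. For small $s>0$, the continuous map

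$$d\mapsto\nabla h(u)^{-1}\big[s\eta-\big(h(u+d)-h(u)-\nabla h(u)d\big)\big]$$

sends $\kappa's\mathbb B$ into itself. A fixed point $d$, which exists by Brouwer's theorem, satisfies $h(u+d)=h(u)+s\eta$. Thus $m(r+\kappa's)\ge m(r)+s$, and so $m'(r)\ge1/\kappa$. By monotonicity,

$$m(R)-m(0)\ge\int_0^Rm'(r)\,dr\ge R/\kappa,$$

which proves (7).

What remains is a standard descent argument (cf. [9]). Let $\|\bar y-h(\bar u)\|<r/\kappa$, and choose $\kappa'>\kappa$ with $\kappa'\|\bar y-h(\bar u)\|<r$. Let $a$ minimize

$$\kappa'\|h(u)-\bar y\|+\|u-\bar u\|$$

over $\mathbb B_r(\bar u)$. Comparison with $\bar u$ shows that $a$ is interior to this ball.

Suppose $h(a)\ne\bar y$, and apply (7) with $\eta$ in the direction of $\bar y-h(a)$ and with $R$ small. The Lipschitz continuity of $h$ ensures that $s\le\|\bar y-h(a)\|$. Passing from $a$ to $u$ then lowers the objective by at least $\kappa'R/\kappa-R>0$, which is impossible. Hence $h(a)=\bar y$. The points with $\|\bar y-h(\bar u)\|=r/\kappa$ are obtained by compactness. □

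To prove that a map is not open we use a version of Rolle's theorem. It needs information about $h$ only relative to two points.

**Two-Point Lemma.** *Let $\eta$ and $e$ be unit vectors and let $\sigma>0$. Let $G:\mathbb R^n\to\eta^\perp$ be linear, with $Ge=0$ and $\|Gd\|\ge\sigma\|d\|$ for $d\perp e$. Suppose that $a\ne b$, that $U=\mathbb B_{3\|b-a\|}(a)\subset\Omega$, that $h(a)=h(b)$, and that*

$$\|P_\eta(h(u)-h(c))-G(u-c)\|\le\tfrac\sigma2\|u-c\|\quad\text{for all }u\in U,\ c\in\{a,b\}. \tag{8}$$

*Then $h$ is not open.*

**Proof.** Let $\Gamma=\{u\in U\mid P_\eta h(u)=P_\eta h(a)\}$. For $u\in\Gamma$ and $c\in\{a,b\}$, inequality (8) bounds the component of $u-c$ orthogonal to $e$ by $\frac12\|u-c\|$. Therefore

$$\|u-c\|\le2\,|\langle e,u-c\rangle|. \tag{9}$$

In particular $\langle e,b-a\rangle\ne0$, and after a change of sign of $e$ we have $\theta:=\frac12\langle e,b-a\rangle>0$. The set

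$$\Gamma_0=\{u\in\Gamma\mid\langle e,a\rangle\le\langle e,u\rangle\le\langle e,b\rangle\}$$

is compact. By (9) it lies in the interior of $U$ and meets the two bounding hyperplanes only at $a$ and $b$.

The set $\Gamma_0$ contains a third point. Indeed, for $d\perp e$ with $\|d\|\le\theta$, inequality (8) gives

$$P_\eta\big(h(a+\theta e+d)-h(a)\big)=Gd+r(d),$$

where $r$ is continuous and $\|r(d)\|\le\sigma\theta$. The restriction of $G$ to $e^\perp$ is a bijection onto $\eta^\perp$ whose inverse has norm at most $1/\sigma$. Brouwer's theorem thus provides $d$ with $Gd+r(d)=0$, and then $a+\theta e+d\in\Gamma_0$.

The function $\langle\eta,h\rangle$ has equal values at $a$ and $b$. It therefore attains its maximum or its minimum over $\Gamma_0$ at some $u^*\notin\{a,b\}$. Near $u^*$ the sets $\Gamma_0$ and $(P_\eta h)^{-1}(P_\eta h(a))$ coincide. So the image of a small neighborhood of $u^*$ misses one of the two open half-lines that start from $h(u^*)$ in the directions $\pm\eta$. □

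Points satisfying (8) are supplied by the following observation.

**Uniform Differentiability Lemma.** *Let $\varphi$ be a Lipschitz map from $\Omega$ to a Euclidean space, let $D$ be a matrix, and let $\varepsilon>0$. Suppose that $\|\nabla\varphi-D\|\le\varepsilon$ on a set $E$ of positive measure. Then there are $\rho\in(0,\varepsilon]$ and a set $E'\subset E$ of positive measure such that, for all $c\in E'$, one has $\mathbb B_\rho(c)\subset\Omega$ and*

$$\|\varphi(u)-\varphi(c)-D(u-c)\|\le2\varepsilon\|u-c\|\quad\text{for all }u\in\mathbb B_\rho(c).$$

**Proof.** The points of $E$ at which this holds with $\rho=\varepsilon/j$ form a measurable set. These sets cover $E$ as $j=1,2,\dots$, so one of them has positive measure. □

**Proposition 2.** *Let $s:\Omega\to\mathbb R$ be Lipschitz continuous, let $\eta$ be a unit vector, and let $\delta>0$. If the map $h_t(u)=h(u)+ts(u)\eta$ is open for every $t\in(-\delta,\delta)$, then*

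$$\delta\,\big|\nabla s(u)\,(\operatorname{adj}\nabla h(u))\,\eta\big|\le|\det\nabla h(u)|\quad\text{for a.e. }u\in\Omega,$$

*where $\nabla s(u)$ is a row vector.*

**Proof.** If not, the pair $(\nabla h,\nabla s)$ has an essential value $(D,\lambda)$ with

$$\delta\,|\lambda(\operatorname{adj}D)\eta|>|\det D|.$$

In particular $(\operatorname{adj}D)\eta\ne0$. In an orthonormal basis ending with $\eta$, the entries of this vector are, up to sign, the maximal minors of the first $n-1$ rows of $D$. Hence $G=P_\eta D$ has rank $n-1$.

Let $e$ be the unit vector in the direction of $(\operatorname{adj}D)\eta$. Since $D(\operatorname{adj}D)\eta=(\det D)\eta$, we have

$$Ge=0,\qquad|\langle\eta,De\rangle|<\delta\,|\lambda e|. \tag{10}$$

Choose $\sigma>0$ with $\|Gd\|\ge\sigma\|d\|$ for $d\perp e$.

For $0<\varepsilon\le\sigma/4$, apply the Uniform Differentiability Lemma to $\varphi=(h,s)$ and the matrix formed by $D$ and $\lambda$. On the resulting set $E'$ the matrix $P_\eta\nabla h$ is within $\varepsilon$ of $G$, so it has rank $n-1$. By (5), some fiber of $P_\eta h$ meets $E'$ in an uncountable set. Consequently there are $a,b\in E'$ with

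$$0<\|b-a\|<\rho/4,\qquad P_\eta h(a)=P_\eta h(b).$$

It follows that $\|G(b-a)\|\le2\varepsilon\|b-a\|$. After interchanging $a$ and $b$ if necessary, the direction of $b-a$ is $e+O(\varepsilon)$. Hence

$$\frac{\langle\eta,h(b)-h(a)\rangle}{\|b-a\|}=\langle\eta,De\rangle+O(\varepsilon),\qquad\frac{s(b)-s(a)}{\|b-a\|}=\lambda e+O(\varepsilon),$$

with constants depending only on $D$, $\lambda$ and $\sigma$. By (10), when $\varepsilon$ is small the number

$$t=-\frac{\langle\eta,h(b)-h(a)\rangle}{s(b)-s(a)}$$

is defined and lies in $(-\delta,\delta)$.

For this $t$ we have $h_t(a)=h_t(b)$. Moreover $P_\eta h_t=P_\eta h$, so $h_t$ satisfies (8). By the Two-Point Lemma $h_t$ is not open, contrary to the hypothesis. □

## 3. The Nonlinear Problem

Let $\Pi$ be the projection onto $C$. It is nonexpansive, and $v\in N_C(x)$ holds exactly when $x=\Pi(x+v)$. The normal maps [15] of (1) are

$$h_w(u)=f(w,\Pi(u))+u-\Pi(u).$$

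We put $h=h_{w_0}$ and $u_0=x_0-z_0-f(w_0,x_0)$. The solutions of $h_w(u)=-z$ correspond one-to-one to the points $x\in S(z,w)$, through

$$x=\Pi(u),\qquad u=x-z-f(w,x). \tag{11}$$

Let $\mathcal Q$ be the set of limits of Jacobians $\nabla\Pi(u_i)$ with $u_i\to u_0$. For $Q\in\mathcal Q$ put

$$D_Q=AQ+I-Q.$$

Nonsingularity of all the matrices $D_Q$ corresponds to the SCD regularity of Gfrerer and Outrata [7]. Note that $Q$ is injective on $\ker D_Q$, since $D_Qd=d$ when $Qd=0$.

Write $S_0(z)=S(z,w_0)$. We use the following result from [5, Proposition 1 and Remark 4], which requires only that $N_C$ have a closed graph: *under (A) and (B), $S$ has the Aubin property at $(p_0,x_0)$ if and only if $L$ has it at $(q_0,x_0)$.*

The maps $S$, $S_0$ and $S_{\xi,\eta}$ have the same linearization. Thus either all of them have the Aubin property or none does. The Aubin property obviously implies lower semicontinuity around the point.

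**Normal Map Lemma.**

(a) *If $S$ is lower semicontinuous around $(p_0,x_0)$, there are open neighborhoods $\Omega$ of $u_0$ and $V$ of $w_0$ such that $h_w$ is open on $\Omega$ for every $w\in V$.*

(b) *If $h$ satisfies the conclusion of Proposition 1 on a neighborhood of $u_0$, then $S_0$ has the Aubin property at $(z_0,x_0)$.*

(c) *If $S_0$ has the Aubin property at $(z_0,x_0)$, then $D_Q$ is nonsingular for every $Q\in\mathcal Q$.*

**Proof.** (a) For $(u,w)$ near $(u_0,w_0)$, the point $(-h_w(u),w,\Pi(u))$ of the graph of $S$ is near $(p_0,x_0)$. Given $y_i\to h_w(u)$, there are, for large $i$, points $x_i\in S(-y_i,w)$ with $x_i\to\Pi(u)$. Then $u_i=x_i+y_i-f(w,x_i)$ tends to $u$ and satisfies $h_w(u_i)=y_i$.

(b) Let $z,z'$ be near $z_0$, let $x\in S_0(z)$ be near $x_0$, and let $u$ be given by (11). There is $u'$ with $h(u')=-z'$ and $\|u'-u\|\le\kappa\|z'-z\|$. The point $\Pi(u')\in S_0(z')$ is within the same distance of $x$.

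(c) The map $f(w_0,\cdot)$ is Lipschitz continuous near $x_0$. So (11) and the Aubin property give $\kappa$ such that, for $u$ near $u_0$ and $y$ near $h(u_0)$, there is $u'$ with $h(u')=y$ and $\|u'-u\|\le\kappa\|y-h(u)\|$.

At a point $u$ where $\Pi$ is differentiable, this yields $\nabla h(u)(\kappa\mathbb B)\supset\mathbb B$. At such a point,

$$\nabla h(u)=\nabla_xf(w_0,\Pi(u))\nabla\Pi(u)+I-\nabla\Pi(u). \tag{12}$$

The inclusion passes to the limit $D_Q$. □

Part (a) applies also to $S_0$ and $S_{\xi,\eta}$, since they are solution maps of problems of the form (1).

**Proposition 3.** *Suppose that $h$ is open on a neighborhood of $u_0$ and that $S_0$ lacks the Aubin property at $(z_0,x_0)$. Then there are $Q\in\mathcal Q$ and a matrix $J$, with $\|J\|=1$ and $D_QJ=0$, that have the following property. For each $\varepsilon>0$ there is a set $E(\varepsilon)\subset\mathbb B_\varepsilon(u_0)$ of positive measure on which $\Pi$ is differentiable, $\operatorname{adj}\nabla h\ne0$, and*

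$$\|\nabla\Pi-Q\|\le\varepsilon,\qquad\Big\|\frac{\operatorname{adj}\nabla h}{\|\operatorname{adj}\nabla h\|}-J\Big\|\le\varepsilon,\qquad\frac{|\det\nabla h|}{\|\operatorname{adj}\nabla h\|}\le\varepsilon. \tag{13}$$

*The matrix $M=QJ$ is nonzero. It is symmetric if $f(w_0,\cdot)$ is a gradient near $x_0$.*

**Proof.** By Proposition 1 and part (b) of the lemma, (6) cannot hold on any neighborhood of $u_0$, whatever $\kappa$ is. So for all large $k$ the set

$$E_k=\{u\in\mathbb B_{1/k}(u_0)\mid\nabla\Pi(u)\text{ exists},\ \ k\,|\det\nabla h(u)|<\|\operatorname{adj}\nabla h(u)\|\}$$

has positive measure. On $E_k$ put $J(u)=\operatorname{adj}\nabla h(u)/\|\operatorname{adj}\nabla h(u)\|$.

Let $(Q_k,J_k)$ be an essential value of $(\nabla\Pi(\cdot),J(\cdot))$ on $E_k$, and let $(Q,J)$ be a cluster point of this bounded sequence. Then (13) holds on a set of positive measure for each $\varepsilon$.

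Since $\|\nabla h(u)J(u)\|<1/k$ on $E_k$, formula (12) gives $D_QJ=0$. As $Q$ is injective on $\ker D_Q$, we get $M\ne0$.

The matrices $\nabla\Pi(u)$ are symmetric, because $\Pi$ is the gradient of a convex function. For symmetric $R$ and $H$ and for $D=HR+I-R$, the matrix $D^\top R=RD$ is symmetric. When $D$ is invertible, $RD^{-1}=(D^{-1})^\top(D^\top R)D^{-1}$ is then symmetric as well. Invertibility holds for a dense set of pairs $(R,H)$, so $R\operatorname{adj}D$ is always symmetric. In the gradient case, therefore, $M$ is a limit of symmetric matrices $\nabla\Pi(u)J(u)$. □

We can now prove the main result.

**Theorem 1.** *Let $C$ be any nonempty closed convex set and let (A) and (B) hold. The following are equivalent:*

(i) *$S$ has the Aubin property at $(p_0,x_0)$;*

(ii) *$S_0$ is lower semicontinuous around $(z_0,x_0)$, and $D_Q$ is nonsingular for every $Q\in\mathcal Q$;*

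(iii) *$S_{\xi,\eta}$ is lower semicontinuous around $(z_0,0,x_0)$ for every pair $(\xi,\eta)$;*

(iv) *$S_{\xi,\eta}$ is lower semicontinuous around $(z_0,0,x_0)$ for a dense set of pairs $(\xi,\eta)$.*

*When these properties fail, there is a matrix $M\ne0$ such that $S_{\xi,\eta}$ is not lower semicontinuous around $(z_0,0,x_0)$ for any pair with $\langle\xi,M\eta\rangle\ne0$. If $f(w_0,\cdot)$ is a gradient near $x_0$, then $M$ can be taken symmetric.*

**Proof.** The facts recorded before the Normal Map Lemma, together with its part (c), show that (i) implies (ii) and (iii). Clearly (iii) implies (iv). If (ii) held without (i), then $h$ would be open near $u_0$, and Proposition 3 would produce a singular $D_Q$. Thus (ii) implies (i).

Suppose now that (i) fails. It suffices to construct $M$, since the pairs with $\langle\xi,M\eta\rangle\neq0$ form a nonempty open set and so (iv) fails too.

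If $h$ is not open on any neighborhood of $u_0$, then by part (a) of the lemma no $S_{\xi,\eta}$ is lower semicontinuous around $(z_0,0,x_0)$, and $M=I$ will do. Otherwise take $M=QJ$ from Proposition 3.

Let $S_{\xi,\eta}$ be lower semicontinuous around $(z_0,0,x_0)$. We must show that $\langle\xi,M\eta\rangle=0$, and by rescaling $\xi$ we may assume $\|\eta\|=1$. The normal maps of (4) are

$$h(u)+ts(u)\eta,\qquad s(u)=\langle\xi,\Pi(u)-x_0\rangle.$$

By part (a) of the lemma, they are open on a common neighborhood $\Omega$ of $u_0$ for all $t$ in some interval $(-\delta,\delta)$. Proposition 2 gives

$$\delta\,\big|\langle\xi,\nabla\Pi(u)(\operatorname{adj}\nabla h(u))\eta\rangle\big|\le|\det\nabla h(u)|\quad\text{for a.e. }u\in\Omega.$$

For small $\varepsilon$ this holds at some point of $E(\varepsilon)$. Divide by $\|\operatorname{adj}\nabla h(u)\|$, use (13), and let $\varepsilon\to0$. The result is $\langle\xi,QJ\eta\rangle=0$. □

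**Remark 1.** Almost every single pair $(\xi,\eta)$ thus decides whether the Aubin property holds. So do the $n^2$ pairs of coordinate vectors, each tested separately. In the gradient case one may take $\eta=\xi$ for almost every $\xi$, which amounts to adding $\frac t2\langle\xi,x-x_0\rangle^2$ to the potential.

**Remark 2.** Let $C$ be polyhedral and let $f(w_0,\cdot)$ be affine. Each $D_Q$ is then the matrix of an affine piece of $h$ on open sets arbitrarily close to $u_0$. Openness of $h$ forces it to be nonsingular. So the implication (ii) ⇒ (i) contains the first implication in (3).

In (4) the parameter enters in a special form. The next theorem allows it to enter in any way permitted by (A) and (B), provided that the following condition holds:

**(C)** *there is a continuous map $B\mapsto w(B)$, defined for $n\times n$ matrices $B$ near $0$, such that $w(0)=w_0$ and $\nabla_xf(w(B),x_0)=A+B$.*

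This is true, for instance, if $w\mapsto\nabla_xf(w,x_0)$ is continuously differentiable with a surjective derivative at $w_0$.

**Theorem 2.** *Let $C$ be any nonempty closed convex set and let (A), (B) and (C) hold. Then $S$ is lower semicontinuous around $(p_0,x_0)$ if and only if it has the Aubin property at $(p_0,x_0)$.*

**Proof.** Suppose that $S$ is lower semicontinuous around $(p_0,x_0)$ but lacks the Aubin property. Take $\Omega$ and $V$ from the Normal Map Lemma, small enough for (A) and (B) to apply. Take $Q$ and $E(\varepsilon)$ from Proposition 3.

We first reduce the kernel of $D_Q$ to a line. Fix a unit vector $e\in\ker D_Q$ and put $Z=\ker D_Q\cap e^\perp$. Recall that $Q$ is injective on $\ker D_Q$, and note that $(\operatorname{rge}D_Q)^\perp$ has the same dimension as $\ker D_Q$. Hence there is a matrix $B_*$, with range in $(\operatorname{rge}D_Q)^\perp$, that vanishes at $Qe$ and is injective on $QZ$. We scale it so that $w(B)$ is defined and belongs to $V$ for all $B$ near $B_*$.

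The matrix $G=D_Q+B_*Q$ annihilates $d$ only if $D_Qd=0$ and $B_*Qd=0$. Its kernel is therefore $\mathbb Re$. Let $\eta$ be a unit normal to its range, and choose $\sigma>0$ with $\|Gd\|\ge\sigma\|d\|$ for $d\perp e$.

For $y\in\mathbb R^n$ define

$$B_y=B_*+\frac{y\,(Qe)^\top}{\|Qe\|^2},\qquad G_y=D_Q+B_yQ,\qquad g_y=h_{w(B_y)}.$$

Then $G_ye=y$ and $\|G_y-G\|\le\|y\|/\|Qe\|$. Fix $\beta>0$ so small that $\|G_y-G\|\le\sigma/4$ and $w(B_y)\in V$ whenever $\|y\|\le\beta$.

Apply the Uniform Differentiability Lemma to $\Pi$, $Q$ and $E(\varepsilon)$, obtaining $\rho$ and $E'$. For $c\in E'$ and $u\in\mathbb B_\rho(c)$, the points $\Pi(c)$ and $\Pi(u)$ lie in $\mathbb B_{2\varepsilon}(x_0)$. Put

$$\omega(\varepsilon)=\max\big\{\|\nabla_xf(w(B_y),x)-A-B_y\|\ \big|\ \|y\|\le\beta,\ \|x-x_0\|\le2\varepsilon\big\}.$$

By (A), (C) and compactness, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Integrating $\nabla_xf$ along the segment from $\Pi(c)$ to $\Pi(u)$, we get

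$$\|g_y(u)-g_y(c)-G_y(u-c)\|\le\big(\omega(\varepsilon)+2\varepsilon\|A+B_y-I\|\big)\|u-c\|. \tag{14}$$

Fix $\varepsilon$ so small that $\mathbb B_{2\varepsilon}(u_0)\subset\Omega$ and the factor in parentheses is at most $\min\{\beta,\sigma/4\}$ for all $\|y\|\le\beta$.

By Fubini's theorem, $E'$ contains points $a$ and $b=a+\tau e$ with $0<\tau<\rho/4$. According to (14),

$$g_y(b)-g_y(a)=\tau\,(y+r(y)),$$

where $r$ is continuous and maps $\beta\mathbb B$ into itself. Brouwer's theorem gives $y\in\beta\mathbb B$ with $y+r(y)=0$, that is, with $g_y(a)=g_y(b)$.

By (14) and the choice of $\beta$, the map $g_y$ satisfies (8). So it is not open on $\Omega$, although $w(B_y)\in V$. This contradiction proves the theorem. □

Recall from [1, Definition 3.135] that $C$ is *$C^2$-cone reducible* if, near each $x\in C$, it is the preimage of a pointed closed convex cone under a $C^2$ map that vanishes at $x$ and has a surjective derivative there. Polyhedral sets, second-order cones, cones of positive semidefinite matrices and their products belong to this class.

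The theorem of Ma and Sun [11] states the following: *if $C$ is $C^2$-cone reducible and $\varphi:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, then $(\varphi+N_C)^{-1}$ has the Aubin property at a point of its graph if and only if it is locally single-valued and Lipschitz continuous around that point.*

**Theorem 3.** *Let $C$ be $C^2$-cone reducible and let (A) and (B) hold. Then each of the properties (i)–(iv) of Theorem 1 is equivalent to the strong regularity of (1) at $(p_0,x_0)$. If (C) holds as well, the following are equivalent:*

(i) *$S$ is lower semicontinuous around $(p_0,x_0)$;*

(ii) *$S$ is locally single-valued and Lipschitz continuous around $(p_0,x_0)$;*

(iii) *(1) is strongly regular at $(p_0,x_0)$.*

**Proof.** The theorem of Ma and Sun, applied to $\varphi(x)=Ax$, identifies strong regularity with the Aubin property of $L$, and hence with that of $S$. This proves the first assertion and, by Theorem 2, the implication (i) ⇒ (iii). The implication (iii) ⇒ (ii) is Robinson's theorem [14], and (ii) ⇒ (i) is trivial. □

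For general $C$, the Aubin property in Theorems 1 and 2 cannot be replaced by strong regularity, in view of the counterexample in [11, Section 5]. The canonical perturbations alone do not suffice either.

**Example 1.** Let $C=\mathbb R^2$ and $f(x)=(x_1^2-x_2^2,\,-2x_1x_2)$, with no dependence on $w$. This is the conjugate of the complex square, and it is a gradient. It is an open map, so $S$ is lower semicontinuous everywhere. But $S(z)$ has two elements for each $z\ne0$, and the Aubin property fails at the origin.

## 4. The Linear Problem with a Symmetric Matrix

For polyhedral $C$, the proof in [5] reduces (2) to a problem over the critical cone, with the origin as reference point. We now study that reduced problem for an arbitrary closed convex cone and a symmetric matrix $A$. Only the canonical parameter $q$ is used.

Throughout the section,

$$\mathcal G=\operatorname{gph}N_C,\qquad\Phi(x,v)=Ax+v,\qquad h(u)=A\Pi(u)+u-\Pi(u).$$

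The map $(x,v)\mapsto x+v$ is a homeomorphism of $\mathcal G$ onto $\mathbb R^n$ that carries $\Phi$ to $h$. As in the Normal Map Lemma, if $L$ is lower semicontinuous at every point of its graph, then $h$ and $\Phi$ are open.

The following proof moves along the normal ray through a global minimizer, in the manner familiar from the study of cut points and focal points.

**Proposition 4.** *Let $C$ be a closed convex set with nonempty interior. Let $A$ be symmetric, with $\langle r,Ar\rangle>0$ for every nonzero $r$ in the recession cone of $C$. If $L$ is lower semicontinuous at every point of its graph, then $A$ is positive definite.*

**Proof.** The hypothesis on the recession cone gives $\gamma,\gamma'>0$ with

$$\langle x,Ax\rangle\ge\gamma\|x\|^2-\gamma'\quad\text{for all }x\in C. \tag{15}$$

So for every $y$ the function $\theta_y(x)=\frac12\langle x,Ax\rangle-\langle y,x\rangle$ attains its minimum over $C$.

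By the area formula, almost every $y$ has the property that $\Pi$ is differentiable and $\nabla h$ is nonsingular at each point of $h^{-1}(y)$. Fix such a $y$. We shall show that $\Phi^{-1}(y)$ is a singleton.

Let $\bar x$ minimize $\theta_y$ over $C$, and put

$$\bar v=y-A\bar x\in N_C(\bar x),\qquad\bar u=\bar x+\bar v,\qquad Q=\nabla\Pi(\bar u).$$

The tangent cone to $\mathcal G$ at $(\bar x,\bar v)$ is the subspace $T=\{(Qd,d-Qd)\mid d\in\mathbb R^n\}$. We claim that

$$\langle a,Aa\rangle+\langle a,b\rangle>0\quad\text{for all }(a,b)\in T\text{ with }a\ne0. \tag{16}$$

Let $(a,b)=(Qd,d-Qd)$, and consider the Lipschitz paths

$$x(r)=\Pi(\bar u+rd)=\bar x+ra+o(r),\qquad v(r)=\bar u+rd-x(r)=\bar v+rb+o(r).$$

Since $v(r)\in N_C(x(r))$, we have $\langle v(r),x'(r)\rangle=0$ wherever $x'(r)$ exists. Integration by parts then gives

$$-\langle\bar v,x(\tau)-\bar x\rangle=\int_0^\tau\langle v(r)-\bar v,x'(r)\rangle\,dr=\int_0^\tau r\langle b,x'(r)\rangle\,dr+o(\tau^2)=\tfrac12\tau^2\langle a,b\rangle+o(\tau^2).$$

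Hence

$$0\le\theta_y(x(\tau))-\theta_y(\bar x)=\tfrac12\tau^2\big(\langle a,Aa\rangle+\langle a,b\rangle\big)+o(\tau^2).$$

With $D=\nabla h(\bar u)$, the expression in (16) equals $\langle d,D^\top Qd\rangle$. The matrix $D^\top Q$ is symmetric, and we have just seen that it is positive semidefinite. If its form vanishes at $d$, then $D^\top Qd=0$, so $a=Qd=0$ because $D$ is nonsingular. This proves (16).

Now let $\Sigma$ be the set of $s\in(0,1]$ for which

$$sA(x-\bar x)+v-\bar v=0\quad\text{for some }(x,v)\in\mathcal G\text{ other than }(\bar x,\bar v). \tag{17}$$

Normal cones are invariant under positive scaling. So (17) says that $\Phi(\bar x,\bar v/s)$ has a second preimage, namely $(x,v/s)$. Since $\Phi$ is open, $\Sigma$ is open in $(0,1]$.

We show that $\Sigma$ is also closed in $[0,1]$. Let $s_k\in\Sigma$ tend to $s$, and let $(x_k,v_k)$ satisfy (17) for $s_k$. The monotonicity of $N_C$ gives

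$$\langle x_k-\bar x,A(x_k-\bar x)\rangle\le0. \tag{18}$$

By (15) the sequence is bounded. We may assume that $(x_k,v_k)\to(x,v)\in\mathcal G$, and then $sA(x-\bar x)+v-\bar v=0$.

Suppose that $(x,v)=(\bar x,\bar v)$. The normalized differences $(x_k-\bar x,v_k-\bar v)$ cluster at a nonzero $(a,b)\in T$ with $b=-sAa$, so $a\ne0$. By (18), $\langle a,Aa\rangle\le0$. Thus $\langle a,Aa\rangle+\langle a,b\rangle=(1-s)\langle a,Aa\rangle\le0$, contrary to (16).

Suppose next that $(x,v)\ne(\bar x,\bar v)$ and $s=0$. Then $v=\bar v$ and $x\ne\bar x$. The vector $\bar v$ is normal to $C$ along the whole segment from $\bar x$ to $x$, so $(x-\bar x,0)\in T$. Again (18) contradicts (16).

The only remaining case is that $s>0$ and $(x,v)\ne(\bar x,\bar v)$, which means that $s\in\Sigma$.

A subset of $(0,1]$ that is open there and closed in $[0,1]$ is empty. In particular $1\notin\Sigma$, so $\Phi^{-1}(y)$ is a singleton. This holds for almost every $y$. Since $\Phi$ is open, the values having two or more preimages form an open set. Hence $\Phi$ is injective.

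Finally, let $x\in\operatorname{int}C$ and $y=Ax$. The only preimage of $y$ is $(x,0)$, so $x$ minimizes $\theta_y$ over $C$. Therefore $A$ is positive semidefinite. It is nonsingular because the open map $h$ coincides with $A$ on $\operatorname{int}C$. □

**Theorem 4.** *Let $C=K$ be any closed convex cone, let $W=K\cap(-K)$, and let $A$ be symmetric. The following are equivalent:*

(i) *$L$ is lower semicontinuous around $(0,0)$;*

(ii) *$L$ has the Aubin property at $(0,0)$;*

(iii) *(2) is strongly regular at $(0,0)$;*

(iv) *$L$ is single-valued and Lipschitz continuous on $\mathbb R^n$;*

(v) *$\langle x,Ax\rangle>0$ for every nonzero $x\in K-K$ with $Ax\perp W$.*

**Proof.** The implications (iv) ⇒ (iii) ⇒ (ii) ⇒ (i) are clear. We prove (i) ⇒ (v) ⇒ (iv). By positive homogeneity, (i) means lower semicontinuity at every point of the graph. Only the projections of $q$ and $Ax$ onto $K-K$ matter in (2), so we may assume that $K-K=\mathbb R^n$. The polar of $K$ is denoted by $K^*$.

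*Reduction to a pointed cone.* Let $P$ be the orthogonal projection onto $W$, and let $A_W$ be the restriction of $PA$ to $W$.

Under (v), $A_W$ is evidently nonsingular. The same is true under (i). Indeed, $K^*$ spans $W^\perp$, and near a relative interior point of $K^*$ we have $\Pi=P$. So the linear map $AP+I-P$ is open, and hence nonsingular. It annihilates $x-Ax$ whenever $x\in W$ and $Ax\perp W$, and this forces $x=0$.

In either case $\mathbb R^n=W\oplus X$, where $X=\{x\mid Ax\perp W\}$. We have $K=W+K_1$, where $K_1=K\cap X$ is pointed and has nonempty interior in $X$. By symmetry, $\langle Ax,x'\rangle=0$ whenever one of $x,x'$ is in $W$ and the other is in $X$. Problem (2) therefore splits:

$$L(q)=-A_W^{-1}Pq+L_1(q_1).$$

Here $q_1$ is the orthogonal projection of $q$ onto $X$, and $L_1$ is the solution map for $K_1$ and the compression of $A$ to $X$.

Condition (v) says that this compression is positive definite. In that case $L_1$ is single-valued and Lipschitz continuous by strong monotonicity, and (iv) follows. Under (i), the map $L_1$ is lower semicontinuous at every point of its graph. So it remains to prove that (i) implies positive definiteness of $A$ when $K\ne\{0\}$ is pointed and has interior points. By Proposition 4, we need only show that $\langle x,Ax\rangle>0$ on $K\setminus\{0\}$.

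*Positivity on $K$.* We claim that

$$\Phi(\bar x,\bar v)\notin K^*\quad\text{whenever }(\bar x,\bar v)\in\mathcal G\text{ and }\bar x\ne0. \tag{19}$$

Since $\Phi$ is open and $K^*$ is the closure of its interior, it suffices to exclude the possibility $\Phi(\bar x,\bar v)\in\operatorname{int}K^*$. In that event,

$$\langle A\bar x,x\rangle=\langle\Phi(\bar x,\bar v),x\rangle<0\quad\text{for all nonzero }x\in F:=K\cap\bar v^\perp.$$

As $v\to\bar v$ with $(x,v)\in\mathcal G$ and $x\ne0$, all cluster points of $x/\|x\|$ lie in $F$. Hence $\langle A\bar x,x\rangle\le0$ for all $(x,v)\in\mathcal G$ near $(0,\bar v)$. For these pairs, symmetry gives

$$\langle\Phi(x,v),\bar x\rangle=\langle x,A\bar x\rangle+\langle v,\bar x\rangle\le0=\langle\Phi(0,\bar v),\bar x\rangle.$$

This is incompatible with the openness of $\Phi$, so (19) holds.

Choose $c\in\operatorname{int}K^*$, and let $\bar x$ minimize $\langle x,Ax\rangle$ over the compact base $\{x\in K\mid\langle c,x\rangle=-1\}$. This base meets $\operatorname{int}K$, so there are $\bar v\in N_K(\bar x)$ and $\mu\in\mathbb R$ with $A\bar x+\bar v=\mu c$. By (19), $\mu<0$. Therefore $\langle\bar x,A\bar x\rangle=-\mu>0$, as required. □

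**Remark 3.** A counterpart of (19), the uniqueness of preimages over the interior of a convex set, is the key step in [11]. There it is obtained for general matrices in the setting of open discrete maps. For pointed definable cones, the implication (ii) ⇒ (v) follows from the lineality principle of [13]. Theorem 4 assumes neither discreteness, nor definability, nor a Lipschitz rate.

**Corollary 1.** *Let $C$ be any nonempty compact convex set and let $A$ be symmetric. Then $L$ is lower semicontinuous at every point of its graph if and only if $A$ is positive definite on the span of $C-C$. In that case $L$ is single-valued and Lipschitz continuous on $\mathbb R^n$.*

**Proof.** Translate $C$ so that it contains the origin, and work in its span. Necessity is Proposition 4, and the rest follows from strong monotonicity. □

The next example shows that symmetry cannot be dropped from Theorem 4. It also shows that the parameter $t$ is needed in Theorems 1 and 3, even for a linear problem over the second-order cone.

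**Example 2.** Let $K=\{x\in\mathbb R^3\mid x_3\ge(x_1^2+x_2^2)^{1/2}\}$ and

$$A=\begin{bmatrix}1&1&0\\-1&0&1\\0&-1&1\end{bmatrix},\qquad e=(0,1,0),\qquad\nu=Ae=(1,0,-1).$$

Then $\langle x,Ax\rangle=x_1^2+x_3^2$.

Suppose that $\Phi(x,v)=\Phi(x',v')$ with $x\ne x'$. Monotonicity gives $x-x'=\tau e$ with $\tau\neq0$, and $v-v'=-\tau\nu$. So

$$0=\langle x-x',v-v'\rangle=-\langle x,v'\rangle-\langle x',v\rangle,$$

and both terms on the right must vanish. Thus $x$ and $x'$ are orthogonal to both $v$ and $v'$, one of which is a nonzero element of $K^*$. They therefore lie on a common ray of $K$. This is impossible, since $\pm e\notin K$.

Hence $h$ is injective. By invariance of domain and positive homogeneity it is a homeomorphism of $\mathbb R^3$. So $L$ is single-valued and continuous.

On the other hand, put $x(\theta)=(\cos\theta,\sin\theta,1)$. For $\theta>0$,

$$x(\theta)=L(-Ax(\theta)),\qquad x(0)=L(-Ax(0)-\theta\nu).$$

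The two arguments differ by $O(\theta^2)$, while $\|x(\theta)-x(0)\|/\theta\to1$. By homogeneity, $L$ lacks the Aubin property at $(0,0)$.

We leave open whether, for a general cone and a nonsymmetric matrix, lower semicontinuity of $L$ alone still implies single-valuedness.

## 5. Application to Conic Programming

Let $Y\subset\mathbb R^m$ be a $C^2$-cone reducible closed convex cone with polar $Y^*$. Let $g_0:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. For a fixed $\xi\in\mathbb R^n$, consider the problem

$$\text{minimize }\ g_0(x)-\langle z_1,x\rangle+\tfrac t2\langle\xi,x-x_0\rangle^2\quad\text{subject to }\ g(x)-z_2\in Y^*, \tag{20}$$

with parameters $z=(z_1,z_2)$ and $t$. Standard nonlinear programs, second-order cone programs and semidefinite programs are included.

With $\mathcal L(x,y)=g_0(x)+\langle y,g(x)\rangle$ and $C=\mathbb R^n\times Y$, the Karush-Kuhn-Tucker conditions of (20) read

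$$z-\nabla\mathcal L(x,y)-t\langle\xi,x-x_0\rangle(\xi,0)+N_C(x,y)\ni0. \tag{21}$$

Let $S^\xi_{\rm KKT}(z,t)$ be their solution set, and let $(x_0,y_0)$ be a solution for $(z,t)=(0,0)$. We do not assume that $x_0$ is a local minimizer.

Let $\mathcal Q_Y$ be the set of limiting Jacobians of the projection onto $Y$ at $y_0+g(x_0)$. We use the qualification condition

$$Q_Y\in\mathcal Q_Y,\quad Q_Yy=y,\quad\nabla g(x_0)^\top y=0\quad\Longrightarrow\quad y=0. \tag{22}$$

This is the second-order qualification condition in the form given by Gfrerer and Outrata [8, Theorem 3.1]. For a standard nonlinear program the matrices $Q_Y$ are diagonal, with zeros at the inactive constraints. So in that case (22) follows from linear independence of the active gradients.

**Theorem 5.** *In this setting the following are equivalent:*

(i) *the system (21) with $t=0$ is strongly regular at $(0,x_0,y_0)$;*

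(ii) *(22) holds, and $S^\xi_{\rm KKT}$ is lower semicontinuous around $(0,0,x_0,y_0)$ for every $\xi$;*

(iii) *(22) holds, and $S^\xi_{\rm KKT}$ is lower semicontinuous around $(0,0,x_0,y_0)$ for a dense set of vectors $\xi$.*

*If (22) holds and (i) fails, there is a symmetric matrix $M_0\ne0$ such that this lower semicontinuity fails whenever $\langle\xi,M_0\xi\rangle\ne0$.*

**Proof.** System (21) has the form (4), with the gradient map $f=-\nabla\mathcal L$ and the pair of vectors $(\xi,0)$ and $-(\xi,0)$. The set $C$ is $C^2$-cone reducible, and

$$A=-\begin{bmatrix}\nabla^2_{xx}\mathcal L(x_0,y_0)&\nabla g(x_0)^\top\\ \nabla g(x_0)&0\end{bmatrix},\qquad\mathcal Q=\left\{\begin{bmatrix}I&0\\0&Q_Y\end{bmatrix}\ \middle|\ Q_Y\in\mathcal Q_Y\right\}.$$

A vector $y\neq0$ violating (22) gives $D_Q(0,y)=0$. So (i) implies (ii) by Theorems 1 and 3, and (ii) trivially implies (iii). It remains to prove the last assertion.

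Assume that (22) holds and (i) fails. By Theorem 3 the Aubin property fails. If the normal map is not open near $u_0$, no $S^\xi_{\rm KKT}$ is lower semicontinuous around the reference point, and we take $M_0=I$.

Otherwise let $M=QJ$ be the nonzero symmetric matrix of Proposition 3. Let $R(x,y)=x$ and put $M_0=RMR^\top$. By the proof of Theorem 1, lower semicontinuity fails whenever $\langle\xi,M_0\xi\rangle\ne0$. We must check that $M_0\ne0$.

Every vector in the range of $M$ has the form $Qd$ with $D_Qd=0$. If $Qd=(0,y)$, the equation $D_Qd=0$ gives $\nabla g(x_0)^\top y=0$ and $d=Qd$. Hence $Q_Yy=y$, and $y=0$ by (22). So $R$ is injective on the range of $M$.

If $M_0$ were zero, this would give $MR^\top=0$. Then $RM=0$ by symmetry, and finally $M=0$, a contradiction. □
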